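# Guaranteed Fast Matching Pursuit with Gaussian Chirps: A Ridge Theorem for Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a deterministic matching pursuit in the multiscale dictionary of complex Gaussian chirps. On every $N$-sample signal, each iteration removes at least a fraction $1-\varepsilon$ of the energy that the best atom would remove. The algorithm performs $M$ iterations, unless it certifies earlier that the relative error is at most $\tau$, or that no atom can remove more than a fraction $\varepsilon/M$ of the remaining energy. It uses $\tilde O(N+MN^{6/7}+M^{4/3}N^{2/3})$ operations on real numbers, where $\tilde O$ hides powers of $1/\varepsilon$ and $\log(MN/\tau)$. The exhaustive pursuit costs $O(MN^2\log N)$. Gribonval's fast ridge pursuit, which has no such guarantee, costs $O(MN)$. For fixed $\varepsilon,\tau$ and $M\approx N^a$, $0<a<1$, our cost is below both by a power of $N$. The main tool is a ridge theorem that needs no model of the signal.

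*Index Terms*—Chirp modulation, complexity theory, greedy algorithms, large sieve, time–frequency analysis.

## I. INTRODUCTION

Chirp atoms [1] give compact descriptions of signals whose frequency varies with time. The matching pursuit [2] builds such a description by repeatedly subtracting the atom best correlated with the residual. For signals of length $N$ there are about $N^2$ distinguishable chirp atoms, and Bultan's exhaustive pursuit [3] spends $O(MN^2\log N)$ operations on $M$ iterations.

Gribonval [4] reduced this to $O(MN)$ by estimating a chirp from the neighborhood of a Gabor atom. The justification is his ridge theorem. It concerns a residual $a(t)e^{i\phi(t)}$ such that $\phi$ and $\log a$ have bounded third derivatives, at a time where $(\log a)''<0$. When these third derivatives are small enough, the correlations of the residual are close to those of one Gaussian chirp. A residual need not have this form, and for a general signal the selected atom is not guaranteed to be nearly the best.

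Later error bounds for chirplet ridges [5], [6] allow several components, but still require smoothness and separation. Recent implementations accelerate the pursuit through parallel hardware [7]. For multi-Gabor dictionaries, Průša, Holighaus and Balazs [8] prove the convergence of a pursuit that uses a truncated Gram matrix and resets. In astronomy, frequency and drift are searched hierarchically, and unpromising regions are discarded early [9]–[12]. Those searches are assessed by their detection power under a noise model. We know of no earlier chirp pursuit that guarantees a nearly best atom on arbitrary signals at a cost per iteration close to $N$.

We replace the ridge theorem of [4] by one that holds for every signal (Theorem 1). It places each well correlated atom on a ridge and bounds the number of ridges, which gives a worst-case bound for a hierarchical search. We then share the work of the search among the iterations. The resulting pursuit (Theorem 2) is within a factor $1-\varepsilon$ of the best energy decrease at each iteration. It performs $M$ iterations, or stops earlier with one of the two certificates stated in the abstract, at a total cost

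$$\tilde O\big(N+MN^{6/7}+M^{4/3}N^{2/3}\big).\tag{1}$$

Several tools are borrowed. The search tree is of the kind used in [9]–[11]. We traverse it with a butterfly recursion [13] and with Taylor's tree summation [14]. The count of ridges adapts the bilinear $L^4$ argument of Fourier restriction theory [15] and the distinction between broad and narrow contributions [16]. The updates combine the logarithmic method of Bentley and Saxe [17] with the truncation and reset scheme of [8].

Sections II and III describe the dictionary and the pursuit. Section IV contains the ridge theorem and the search. Section V gives the fast pursuit, and Section VI draws consequences. The ridge theorem and the lemmas are proved in the appendices.

## II. THE MULTISCALE DICTIONARY OF GAUSSIAN CHIRPS

Signals are vectors of $\mathbb C^N$, $N\ge2$, indexed by $T=\{0,\dots,N-1\}$ and extended by zero. We write $e(t)=\exp(2\pi it)$. The letter $C$ denotes absolute constants that may change from line to line. A *phase* is a real polynomial of degree at most two.

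Let $w_{s,u}(t)=\exp(-(t-u)^2/2s^2)$. The atom of index $\gamma=(s,u,\xi,c)$ is

$$g_\gamma(t)=\kappa_{s,u}^{-1}\,w_{s,u}(t)\,e\big(\xi(t-u)+\tfrac c2(t-u)^2\big),\qquad t\in T.$$

The parameters are real, with $1\le s\le N$, $0\le u\le N-1$, $0\le\xi<1$ and $|c|\le1/s$. The constant $\kappa_{s,u}\asymp\sqrt s$ makes $\|g_\gamma\|=1$. Since frequencies are in cycles per sample, these ranges include all the parameters allowed by the Nyquist condition of [4]. We set

$$\|y\|_*=\sup_\gamma|\langle y,g_\gamma\rangle|\le\|y\|.$$

This norm also controls correlations with other windows.

*Lemma 1:* Let $I$ be an interval of $n$ integers, $p$ a phase, and $v$ a $C^1$ function on the convex hull of $I$. Then

$$\Big|\sum_{t\in I}y(t)v(t)e(-p(t))\Big|\le C\sqrt{n(1+n|p''|)}\,\big(\|v\|_\infty+n\|v'\|_\infty\big)\|y\|_*.$$

Taking $I=T$, $v=1$ and $p$ linear, Parseval's identity gives

$$\|y\|_*^2\ge\|y\|^2/(CN).\tag{2}$$

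### A. Discretization of the Parameters

Fix an integer $M\ge1$ and $\varepsilon,\tau\in(0,1/2]$, and put $\varepsilon_0=\varepsilon/25$. Let $\Gamma$ be the set of admissible indices with

$$s\in(1+h)^{\mathbb Z},\quad u\in hs\,\mathbb Z,\quad\xi\in(h/s)\mathbb Z,\quad c\in(h/s^2)\mathbb Z.$$

*Lemma 2:* If $h=\varepsilon/C$ with $C$ large enough, then $\max_{\gamma\in\Gamma}|\langle y,g_\gamma\rangle|\ge(1-\varepsilon_0)\|y\|_*$ for every $y$.

We fix such an $h$. A *table for $y$ with accuracy $\eta$* is a vector $V\in\mathbb C^\Gamma$, stored through its nonzero entries, such that $|V(\gamma)-\langle y,g_\gamma\rangle|\le\eta$ for all $\gamma\in\Gamma$.

### B. Cost and Precision

Real arithmetic, comparisons, integer parts and elementary functions have unit cost. The symbol $\tilde O$ hides a fixed power of $\varepsilon^{-1}\log(MN/\tau)$. For instance, $|\Gamma|=\tilde O(N^2)$.

Let the integer $L$ be a large constant multiple of $\lceil\log(MN/\varepsilon\tau)\rceil$. We cut Gaussians at $L$ standard deviations and Taylor series after $L$ terms. A factor is *negligible* if it is at most $(LMN/\varepsilon\tau)^C2^{-L}$. The choice of $L$ makes such factors smaller than any prescribed power of $\varepsilon\tau/MN$. We compute all the constants $\kappa_{s,u}$ of $\Gamma$ once, with negligible relative error, at a cost $\tilde O(N)$.

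## III. NEARLY GREEDY MATCHING PURSUIT

A pursuit starts from $R^0=x$ and sets $R^m=R^{m-1}-\alpha_mg_{\gamma_m}$. For any atom $g$,

$$\|R\|^2-\|R-\alpha g\|^2=|\langle R,g\rangle|^2-|\langle R,g\rangle-\alpha|^2.\tag{3}$$

Hence the largest possible decrease of energy is $\|R\|_*^2$. We call an iteration *$\varepsilon$-greedy* if

$$\|R^m\|^2\le\|R^{m-1}\|^2-(1-\varepsilon)\|R^{m-1}\|_*^2.\tag{4}$$

This is a form of approximate weak greedy step [18].

By (3), an $\varepsilon$-greedy iteration has $|\alpha_m|\le2\|R^{m-1}\|_*$, so $|\alpha_m|^2$ is at most eight times the decrease of energy. By the Cauchy–Schwarz inequality, any run of at most $M$ such iterations starting from a residual $R$ satisfies

$$\sum_m|\alpha_m|\le3\sqrt M\,\|R\|.\tag{5}$$

## IV. RIDGE SEARCH

We first treat one window $w_{s,u}$ and one signal $y$. Let $J=\{t_0,\dots,t_0+S-1\}$ contain all integers within $Ls$ of $u$, where $S$ is a power of two and $2Ls<S\le6Ls$. For an integer $\nu$ with $|\nu|\le S/s+1$, put

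$$z(t)=s^{-1/2}(yw_{s,u})(t_0+t)\,e(-\nu t^2/2S),\qquad0\le t<S.\tag{6}$$

Identify the point $(\omega,\beta)\in[0,1)^2$ with the phase $p(t)=\omega t+\beta t^2/2S$, and let

$$Z(p)=\sum_tz(t)e(-p(t)).$$

An atom with this window corresponds to $\nu=\lfloor cS\rfloor$, $\beta=cS-\nu$ and $\omega=\xi+c(t_0-u)\bmod1$. Its correlation with $y$ is $Z(p)$ times an explicit factor of modulus $\sqrt s/\kappa_{s,u}\le C$. By (2), the error due to the truncation to $J$ is a negligible multiple of $\|y\|_*$.

### A. Ridges of an Arbitrary Signal

Let $\ell\le S$ be a power of two, called the *resolution*. Cut $[0,1)^2$ into $\ell^2$ half-open squares $Q$ of side $1/\ell$, and let $p_Q$ be the lower left corner of $Q$. Cut $\{0,\dots,S-1\}$ into $S/\ell$ intervals $I$ of $\ell$ integers, called *columns*. On a column with center $t_I$, write $\zeta=(t-t_I)/\ell$, so that $|\zeta|\le1/2$. Define the moments, amplitudes and heights

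$$\mu_n(I,p)=\sum_{t\in I}z(t)e(-p(t))\zeta^n,\qquad a(I,p)=\Big(\sum_{n\ge0}|\mu_n(I,p)|^2\Big)^{1/2},\qquad H(Q)=\sum_Ia(I,p_Q).$$

The height is the total amplitude found along the line of instantaneous frequency $p_Q'(t)$. A square of large height is a *ridge*. Note that $\sum_I|\mu_n(I,p)|\le2^{-n}\|z\|_1$.

Two phases $p,q$ are *close on $I$* if, for some integer $b$, we have $|p'(t)-q'(t)-b|\le2/\ell$ whenever $|t-t_I|\le\ell/2$. For $t\in I$ we then have

$$e(q(t)-p(t))=f(\zeta)=e(\varphi_0+\varphi_1\zeta+\varphi_2\zeta^2),$$

with real $\varphi_j$ and $|\varphi_1|+|\varphi_2|\le2$. Since $|f|\le C$ on the complex disk $|\zeta|\le3/2$, its Taylor coefficients satisfy $|f_j|\le C(2/3)^j$. Expanding $f$ and applying Minkowski's inequality gives

$$\mu_n(I,p)=\sum_{j\ge0}f_j\,\mu_{n+j}(I,q),\qquad a(I,p)\le C_0\,a(I,q),\tag{7}$$

with an absolute constant $C_0\ge1$. Every $p\in Q$ is close to $p_Q$ on every column.

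*Theorem 1:* Let $\ell\le S$ be powers of two, and let $z\in\mathbb C^S$ be arbitrary.

(a) For every $p\in Q$ we have $|Z(p)|\le C_0H(Q)$. Moreover, for every $r\ge1$,

$$\Big|Z(p)-\sum_I\sum_{j<r}f_{I,j}\,\mu_j(I,p_Q)\Big|\le C3^{-r}\|z\|_1,$$

where the $f_{I,j}$ are the coefficients in (7) for $q=p_Q$. They do not depend on $z$.

(b) For every $\theta>0$,

$$\#\big\{Q:\ H(Q)\ge\theta,\ \max_Ia(I,p_Q)\le\theta/8\big\}\le2^{13}\,S^2\|z\|^4/\theta^4.$$

Whenever $S/\ell\ge C$, some $z\ne0$ and $\theta$ attain this bound up to an absolute factor.

(c) Suppose that $z$ is given by (6), for any signal $y\ne0$. Let $\lambda\ge\|y\|_*$, $0<\eta\le1$ and $\ell\le\eta^2s/C$. Then

$$\#\{Q:H(Q)\ge\eta\lambda\}\le2^{13}\eta^{-4}k_z^2,\qquad k_z=\frac Ss\,\frac{\|y1_J\|^2}{\lambda^2}.$$

The proof is in Appendix A. Part (a) takes the place of the local approximation of [4]: it needs no hypothesis on the signal, and its error can be made as small as we wish. Part (c) says how many ridges must be followed. Its bound does not grow with the resolution, although the number of squares does.

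### B. Following a Ridge

We represent a square by its moments $\mu_n(I,p_Q)$, for all columns $I$ and all $n<L$. Let $Q'\subset Q$ be a square of resolution $2\ell$. A column $I'$ of that resolution is the union of two columns $I_-,I_+$, and its local variable equals $(\zeta\pm\frac12)/2$ on $I_\pm$. Let $f^\pm(\zeta)$ represent $e(p_Q-p_{Q'})$ on $I_\pm$ as above. Then

$$\mu_n(I',p_{Q'})=\sum_\pm\sum_{j\ge0}f^\pm_{n,j}\,\mu_j(I_\pm,p_Q),\tag{8}$$

where $f^\pm_{n,j}$ is the $j$th Taylor coefficient of $f^\pm(\zeta)\big((\zeta\pm\frac12)/2\big)^n$. This function is bounded by $C$ on $|\zeta|\le3/2$, uniformly in $n$. Hence $|f^\pm_{n,j}|\le C(2/3)^j$.

Keeping the terms $j<L$ in (8), we obtain the moments of $Q'$ in $\tilde O(S/\ell)$ operations. This step multiplies the largest error on the moments by at most $C$, and adds at most $C2^{-L}\|z\|_1$. After at most $\log_2S$ steps, the errors on moments and heights are still negligible multiples of $\|z\|_1$. For $z$ as in (6), we have $\|z\|_1\le CN\|y\|_*$ by (2).

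### C. Estimating All the Heights at One Resolution

Let $\ell\ge\sqrt S$. We show that $\tilde O(\ell^2)$ operations give all the heights within a factor $C_0$, up to negligible multiples of $\|z\|_1$.

On each column, tabulate the first $L$ moments for the phases

$$n_1t/\ell+n_2(t-t_I)^2/2\ell^2,\qquad0\le n_1<\ell,\quad0\le n_2\le\ell^2/S,$$

with $n_1,n_2$ integers. With FFTs of length $\ell$, the total cost is $\tilde O(\ell^2)$. Every phase with $0\le p''\le1/S$ is close on $I$ to a tabulated one. By (7), its moments and amplitude on $I$ now cost $\tilde O(1)$. In particular, the moments of any square cost $\tilde O(S/\ell)$.

It remains to sum along lines. Let $G=\log_2(2S)$. Identify phases that differ by a constant or by an integer multiple of $t$, since they have the same amplitudes. Let $U$ be a dyadic interval of $\Lambda\ge\ell$ integers, with center $t_U$. For $0\le p''\le1/S$, define $\pi_Up$ by rounding $p'(t_U)$ to the nearest multiple of $1/(G\ell)$, and rounding $p''$ down to a multiple of $1/(G\ell\Lambda)$. The map $\pi_U$ takes $O(G^2\ell^2\Lambda/S)$ values. It changes $p'$ by at most $1/(G\ell)$ on $|t-t_U|\le\Lambda/2$.

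For $p$ in the range of $\pi_U$, compute $A_U(p)=a(U,p)$ if $U$ is a column. Otherwise compute

$$A_U(p)=A_{U_-}(\pi_{U_-}p)+A_{U_+}(\pi_{U_+}p),$$

where $U_\pm$ are the halves of $U$. There are $S/\Lambda$ intervals of each length and at most $G$ lengths, so the cost is $\tilde O(\ell^2)$.

When $U$ is the whole interval, $A_U(\pi_Up_Q)=\sum_Ia(I,q_I)$, where $q_I$ comes from $p_Q$ by at most $G$ roundings. Thus $q_I$ and $p_Q$ are close on $I$. By (7), applied in both directions, this sum lies between $H(Q)/C_0$ and $C_0H(Q)$.

### D. Fast Computation of the Large Correlations

Put $\delta=\varepsilon_0/(9\log_2(2M))$.

*Proposition 1:* Given $y\in\mathbb C^N$ and $\lambda>0$ with $\|y\|_*\le\lambda$, a table for $y$ with accuracy $\delta\lambda$ can be computed in $\tilde O(N+N^{2/3}k^{4/3})$ operations, where $k=\|y\|^2/\lambda^2$.

*Proof:* Let $\theta=\delta\lambda/C$ with $C$ large. For each window of $\Gamma$ and each $\nu$, form $z$ by (6). Let $\ell_0$ be the least power of two with

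$$\ell_0\ge\min\big(S,\max(S^{1/2},(Sk_z^2)^{1/3})\big).$$

Proceed as follows.

1. Estimate the heights at resolution $\ell_0$ as in Section IV-C. Keep the squares whose estimate is at least $\theta$, and compute their moments.
2. Split each kept square into four, apply (8), and keep the new squares whose estimated height is at least $\theta$. Continue up to resolution $S$.
3. In each kept square of resolution $S$, evaluate the correlations of the $O(h^{-2})$ atoms of $\Gamma$ that it contains, using Theorem 1(a). Give the value zero to all other atoms.

Every estimate lies between $H(Q)/C_0-\theta/2$ and $C_0H(Q)+\theta/2$. On a discarded square, Theorem 1(a) therefore gives $|Z|\le2C_0^2\theta$. This proves the accuracy of the table.

A kept square has $H(Q)\ge\theta/(2C_0)$. Let $\ell_1$ be the largest resolution at which Theorem 1(c) applies with $\eta=\theta/(2C_0\lambda)$. If there is none, or if $\ell_0>\ell_1$, then $S/\ell_0=\tilde O(1)$. In that case the cost is $\tilde O(S^2)=\tilde O(\ell_0^2)$ even if nothing is discarded.

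Otherwise, $\tilde O(k_z^2)$ squares are kept at each resolution up to $\ell_1$. The same holds beyond $\ell_1$, because a square of resolution $\ell_1$ has at most $(S/\ell_1)^2=\tilde O(1)$ descendants at each resolution. Here $\ell_0<S$, so $\ell_0^3\ge Sk_z^2$, and the cost is $\tilde O(\ell_0^2+k_z^2S/\ell_0)=\tilde O(\ell_0^2)$.

In both cases the cost is $\tilde O(S+S^{2/3}k_z^{4/3})$. There are $\tilde O(1)$ scales and values of $\nu$. At scale $s$ there are $\tilde O(N/s)$ windows, and each integer belongs to $\tilde O(1)$ of their intervals $J$. Hence $\sum S=\tilde O(N)$ and $\sum k_z=\tilde O(k)$. We conclude by $\sum k_z^{4/3}\le(\sum k_z)^{4/3}$. ∎

## V. GUARANTEED FAST PURSUIT

*Theorem 2:* Let $x\in\mathbb C^N$, $M\ge1$ and $\varepsilon,\tau\in(0,1/2]$. A deterministic algorithm of cost (1), in the model of Section II-B, outputs the indices and coefficients of $M'\le M$ successive $\varepsilon$-greedy iterations starting from $x$. If $M'<M$, the last residual $R$ satisfies

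$$\|R\|\le\tau\|x\|\qquad\text{or}\qquad\|R\|_*^2\le\frac\varepsilon M\|R\|^2.\tag{9}$$

With $O(MN)$ further operations, one can also require $\alpha_m=\langle R^{m-1},g_{\gamma_m}\rangle$ exactly.

The cost (1) does not allow a new search, or even an explicit update of the residual, at every iteration. We use the following two operations instead. They are justified in Appendix C.

*Lemma 3:* (a) A combination $\sum\alpha_mg_{\gamma_m}$ of $n$ atoms of $\Gamma$ can be evaluated on $T$, up to a negligible multiple of $\sum|\alpha_m|$, in $\tilde O(N+nN^{2/3})$ operations.

(b) For $\gamma\in\Gamma$ and $1\le B\le N$, a table for $g_\gamma$ with accuracy $\varepsilon_0/(3B)$ can be computed in $\tilde O(B^6)$ operations.

### A. The Algorithm

A *register of level $\lambda$* may be consulted whenever the current residual $R$ satisfies $\|R\|_*\le\lambda$. It then updates a table $V$ for $R$ with accuracy $\varepsilon_0\lambda$, and returns an entry $V(\gamma)$ of largest modulus. Registers are constructed in Section V-C. The algorithm works in rounds.

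1. Using Lemma 3(a), compute $\rho$ with $\|R\|\le\rho\le\|R\|+\tau\|x\|/8$. Stop if $\rho\le\tau\|x\|$. Also stop if there was a previous round and its value $\rho'$ satisfies $\rho\ge\rho'/2$.
2. Create empty registers of levels $\rho,\rho/2,\rho/4,\dots$, ending with the first level that is at most $(\rho/4)\sqrt{\varepsilon/M}$.
3. Consult the registers in this order until one of them, of level $\lambda$, returns $|V(\gamma)|\ge\lambda/4$. Select $g_\gamma$ with coefficient $\alpha=V(\gamma)$. Stop if $M$ atoms have been selected in total. Otherwise repeat step 3 from the first register.
4. If all the registers fail this test, begin a new round.

There are $O(\log(1/\tau))$ rounds, each with $O(\log(M/\varepsilon))$ registers.

### B. Quality of the Selected Atoms

The first register may always be consulted, since $\|R\|_*\le\|R\|\le\rho$. If the register of level $\lambda$ fails the test, Lemma 2 gives

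$$\|R\|_*\le\frac{\lambda/4+\varepsilon_0\lambda}{1-\varepsilon_0}\le\frac\lambda2,$$

so the next register may be consulted.

If it passes the test, then $\|R\|_*\ge\lambda/4-\varepsilon_0\lambda\ge\lambda/5$. The table thus has accuracy $5\varepsilon_0\|R\|_*$. Since $|V(\gamma)|$ is maximal, Lemma 2 gives

$$|\langle R,g_\gamma\rangle|\ge(1-11\varepsilon_0)\|R\|_*,\qquad|\alpha-\langle R,g_\gamma\rangle|\le5\varepsilon_0\|R\|_*.$$

By (3), the energy decreases by at least $(1-22\varepsilon_0)\|R\|_*^2$, which proves (4). The same argument applies if we maintain $R$ explicitly and take $\alpha=\langle R,g_\gamma\rangle$, at an extra cost $O(N)$ per iteration.

The first stopping rule of step 1 gives the first alternative in (9). Under the second rule, $\|R\|\ge\rho'/2-\tau\|x\|/8\ge\rho'/4$, because $\rho'>\tau\|x\|$. The last register of the previous round has just certified $\|R\|_*\le(\rho'/4)\sqrt{\varepsilon/M}$. This gives the second alternative.

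### C. Construction of a Register

Fix a level $\lambda$ and put $B=N^{1/7}$. The register takes a *snapshot* at its first consultation. It takes another at any consultation where the sum of the $|\alpha_m|$ since its last snapshot exceeds $B\lambda$.

The $n$th snapshot is an explicit vector $y_n$ with $\|y_n-R\|\le\varepsilon_0\lambda/3$. By Lemma 3(a), we compute $y_1$ from $x$, and each later $y_n$ from $y_{n-1}$, by subtracting the atoms selected in between. The accumulated error is small enough because of (5) and

$$\lambda\ge(\rho/8)\sqrt{\varepsilon/M},\qquad\rho>\tau\|x\|.\tag{10}$$

Let $n^-$ be the integer obtained from $n$ by changing its lowest nonzero binary digit to zero. Put $y_0=0$ and $\Delta_n=y_n-y_{n^-}$. Snapshots are taken only when $\|R\|_*\le\lambda$, so $\|\Delta_n\|_*\le3\lambda$. This holds even if the correlations were much larger between the two snapshots. Proposition 1 gives a table $V_n$ for $\Delta_n$ with accuracy $3\delta\lambda$.

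At each consultation, with $n$ the number of the latest snapshot, the register updates its table to

$$V=\big(V_n+V_{n^-}+V_{(n^-)^-}+\cdots\big)-\sum_m\alpha_mG_m.\tag{11}$$

The last sum is over the atoms selected since snapshot $n$, and $G_m$ is the table of Lemma 3(b) for $g_{\gamma_m}$.

We have $y_n=\Delta_n+\Delta_{n^-}+\cdots$, with at most $\log_2(2M)$ terms since $n\le M$. The snapshot, the tables in parentheses, and the tables $G_m$ each contribute an error of at most $\varepsilon_0\lambda/3$. Hence $V$ has the required accuracy.

Each table enters (11) once and leaves it at most once. We store $V$ in a balanced search tree whose nodes record the largest modulus below them. The cost of maintaining it is $\tilde O(1)$ times the cost of producing the tables.

### D. Complexity

The key point is that the differences $\Delta_n$ have small total energy. Suppose that $n^->0$, and let $R',R$ be the residuals at snapshots $n^-$ and $n$. Let $W_n$ be the sum of the $|\alpha_m|$ between them, so that $W_n>\lambda$. Then

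$$\|R'-R\|^2=\sum_m\alpha_m\langle g_{\gamma_m},R'-R\rangle\le2\lambda W_n,$$

and therefore $\|\Delta_n\|^2\le5\lambda W_n$. If $n^-=0$, then $\|\Delta_n\|\le2\rho$.

The difference $n-n^-$ takes at most $\log_2(2M)$ values. For each value, the ranges $(n^-,n]$ are disjoint, and only one of them has $n^-=0$. By (5) and (10),

$$\sum_n\frac{\|\Delta_n\|^2}{\lambda^2}\le\log_2(2M)\Big(\frac{15\sqrt M\rho}\lambda+\frac{4\rho^2}{\lambda^2}\Big)=\tilde O(M).\tag{12}$$

The same two inequalities show that there are $\tilde O(1+M/B)$ snapshots. The costs for one register are thus as follows.

- The snapshots cost $\tilde O(N+MN/B+MN^{2/3})$.
- The tables $V_n$ cost $\tilde O(N+MN/B+N^{2/3}M^{4/3})$, by Proposition 1 and (12).
- The tables $G_m$ cost $\tilde O(MB^6)$.

With $B=N^{1/7}$, their sum is (1). There are $\tilde O(1)$ registers in all, and step 1 costs $\tilde O(N+MN^{2/3})$ per round. This proves Theorem 2. ∎

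## VI. APPLICATIONS

For $M\le N$, the cost (1) can be written

$$\tilde O\Big(MN\big[M^{-1}+N^{-1/7}+(M/N)^{1/3}\big]\Big).$$

It is therefore $\tilde O(MN)$, with or without exact coefficients. For fixed $\varepsilon,\tau$ and $M\approx N^a$, $0<a<1$, the version with estimated coefficients gains a power of $N$ over the fast ridge pursuit. For $M\le N^{1/7}$, that version costs $\tilde O(N)$ in total.

The early stop for lack of correlation disappears when $M$ is large.

*Corollary 1:* For every $x\in\mathbb C^N$, an $\varepsilon$-greedy pursuit reaching $\|R\|\le\tau\|x\|$ can be computed in $\tilde O(N^2)$ operations, where $\tilde O$ hides powers of $1/\varepsilon$ and $\log(N/\tau)$.

*Proof:* By (2) and (4), $\|R^m\|^2\le(1-1/(CN))^m\|x\|^2$. Take for $M$ a large multiple of $N\log(1/\tau)$. Then $M$ iterations suffice, and by (2) the second alternative in (9) forces $R=0$. ∎

Up to these hidden factors, a complete decomposition costs no more than one iteration of the exhaustive pursuit.

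## VII. COMMENTS

The results concern complex atoms and count operations on exact real numbers. The real-valued atoms of [4] are not treated. The hidden powers of $1/\varepsilon$ and $\log N$ have not been optimized, and we make no claim about running times at practical signal sizes.

Theorem 1 does not give closed formulas for the best scale and chirp rate, as the theorem of [4] does under its model. Theorem 2 uses a different selection rule, so it does not decide the convergence question raised in [4] for the original rule. Like any greedy guarantee, (4) compares each iteration with the best one for the same residual, and not with the best $M$-term approximation.

We do not know whether the exponents in (1) are optimal. A natural target is $\tilde O(N+M^2)$.

## VIII. CONCLUSION

A fast selection of chirp atoms does not require a model of the signal. At a resolution sufficiently short compared with the window, the number of significant ridges is controlled, up to logarithmic factors, by the ratio of the norm of the signal to its best correlation. Applied to differences of residuals, this bound yields a nearly greedy pursuit of cost (1), with the stopping rule (9).

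## APPENDIX A
## PROOF OF THEOREM 1

*Part (a).* We have $Z(p)=\sum_I\mu_0(I,p)$ and $|\mu_0(I,p)|\le a(I,p)$. Both claims follow from (7), from $|f_j|\le C(2/3)^j$, and from $\sum_I|\mu_j(I,p_Q)|\le2^{-j}\|z\|_1$.

*Part (b).* Number the columns $I_1,\dots,I_A$ from left to right, where $A=S/\ell$. Write $\hat v(p)=\sum_tv(t)e(-p(t))$. Let $v_1,v_2$ be supported in $I_i,I_j$, with $j\ge i+2$. If $p_Q=(n_1/\ell,n_2/\ell)$, then

$$\overline{\hat v_1(p_Q)}\,\hat v_2(p_Q)=\sum_de\Big(-\frac{n_1d}\ell-\frac{n_2d^2}{2\ell S}\Big)F_d(n_2),$$

where

$$F_d(n_2)=\sum_{t\in I_i}\overline{v_1(t)}\,v_2(t+d)\,e\Big(-\frac{n_2dt}{\ell S}\Big).$$

Here $d$ runs over $2\ell-1$ consecutive integers, all satisfying $(j-i-1)\ell<d<S$. Each residue modulo $\ell$ occurs at most twice. By Parseval's identity, the sum over $n_1$ of the squared modulus of the product is at most $2\ell\sum_d|F_d(n_2)|^2$.

The large sieve [19] states that, if the points $x_n$ are $\sigma$-separated modulo one and $t$ runs over $\ell$ consecutive integers, then

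$$\sum_n\Big|\sum_tb_te(tx_n)\Big|^2\le(\ell+\sigma^{-1})\sum_t|b_t|^2.$$

Since $d<S$, the points $n_2d/(\ell S)$, $0\le n_2<\ell$, are $d/(\ell S)$-separated modulo one. Also $\ell+\ell S/d\le2S/(j-i-1)$. Summing over $n_2$ and $d$ gives

$$(j-i-1)\sum_Q|\hat v_1(p_Q)|^2|\hat v_2(p_Q)|^2\le4\ell S\,\|v_1\|^2\|v_2\|^2.\tag{13}$$

Write $a_i=a(I_i,p_Q)$ and

$$X(Q)=\sum_{i<j}(j-i-1)\,a_i^2a_j^2.$$

Apply (13) to $v_1=z\zeta^n1_{I_i}$ and $v_2=z\zeta^{n'}1_{I_j}$, and sum over $n,n',i,j$. Since $\sum_n\zeta^{2n}\le4/3$, we obtain

$$\sum_QX(Q)\le4\ell S\cdot\frac{16}9\cdot\frac{\|z\|^4}2\le4\ell S\|z\|^4.\tag{14}$$

Now let $Q$ be one of the squares counted in (b). We can split $\{1,\dots,A\}$ into four consecutive blocks, each with $\sum a_i\ge\theta/8$. Indeed, end each of the first three blocks as soon as its sum reaches $\theta/8$. That sum is then less than $\theta/4$, which leaves more than $\theta/4$ for the last block.

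Let $N_1,\dots,N_4$ be the sizes of the blocks. On block $b$, the Cauchy–Schwarz inequality gives $\sum a_i^2\ge(\theta/8)^2/N_b$. Pairing block 1 with block 3, and block 2 with block 4, we get

$$X(Q)\ge(\theta/8)^4\frac{N_2}{N_1N_3},\qquad X(Q)\ge(\theta/8)^4\frac{N_3}{N_2N_4}.$$

The geometric mean of these bounds gives

$$X(Q)\ge\frac{(\theta/8)^4}{\sqrt{N_1N_4}}\ge\frac{2\ell}S(\theta/8)^4.$$

Together with (14), this proves the upper bound.

For its sharpness, let the $z(t)$ be independent random signs. For fixed $Q$, the $a_i$ are independent and $\ell\le\mathbb Ea_i^2\le4\ell/3$. From $\mathbb E|\mu_n|^4\le3(4^{-n}\ell)^2$ and Minkowski's inequality, $\mathbb Ea_i^4\le6\ell^2$. Hölder's inequality then gives $\mathbb Ea_i\ge\sqrt{\ell/6}$.

Take $\theta=A\sqrt\ell/5$. By the inequalities of Chebyshev and Markov, $Q$ fails one of the two conditions in (b) with probability $O(1/A)$. If $A\ge C$, some choice of signs therefore has at least $\ell^2/2$ counted squares, whereas $S^2\|z\|^4/\theta^4=625\ell^2$.

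*Part (c).* The moment $\mu_n(I,p_Q)$ is a sum of the form in Lemma 1, over $\ell\le s$ integers. Its weight is $s^{-1/2}w_{s,u}\zeta^n$, and its phase has second derivative at most $(|\nu|+1)/S\le3/s$ in modulus. Thus

$$|\mu_n(I,p_Q)|\le C(n+1)2^{-n}\sqrt{\ell/s}\,\lambda.$$

It follows that $a(I,p_Q)\le C\sqrt{\ell/s}\,\lambda\le\eta\lambda/8$ for all $I$ and $Q$. Apply (b) with $\theta=\eta\lambda$, and use $S\|z\|^2\le k_z\lambda^2$. ∎

## APPENDIX B
## COMPARISON OF WINDOWS

*Proof of Lemma 1:* Let $1\le\sigma\le N$, $u\in[0,N-1]$ and $|p''|\le1/\sigma$. Consider a Lipschitz function $\psi$ supported in $[u-\sigma,u+\sigma]$, with $|\psi|\le1$ and $|\psi'|\le2/\sigma$. After rescaling, $\psi/w_{\sigma,u}$ has bounded norm in $H^1(\mathbb R)$, so its Fourier transform has $L^1$ norm at most $C$. Fourier inversion writes $\psi\,e(p)$ on $T$ as an integral of atoms, and gives

$$\Big|\sum_ty(t)\psi(t)e(-p(t))\Big|\le C\sqrt\sigma\,\|y\|_*.\tag{15}$$

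We may assume that $I=\{t_1,\dots,t_2\}\subset T$. Suppose first that $v=1$ and $n|p''|\le1$. Let $d(t)$ be the distance from $t$ to the complement of $(t_1-1,t_2+1)$, and put $\psi_\sigma=\min(1,d/\sigma)$. On the integers, $\psi_1=1_I$.

If $\sigma$ is a power of two with $4\sigma\le n+1$, then $\psi_\sigma-\psi_{2\sigma}$ is the sum of two tent functions, to which (15) applies at scale $\sigma$. For the first power of two with $4\sigma>n+1$, (15) applies to $\psi_\sigma$ at scale $(n+1)/2$. Summing the geometric series gives the bound $C\sqrt n\|y\|_*$. For a single point, this bound holds whatever $p$ is.

For general $p$, cut $I$ into at most $1+2n|p''|$ intervals, each of which is a single point or has at most $1/|p''|$ points. Add the bounds with the Cauchy–Schwarz inequality. Summation by parts then introduces $v$. ∎

*Proof of Lemma 2:* Given $\gamma$, round $s$ and then $u$ down to grid values $s',u'$. Round $c$ toward zero to $c'$, and choose $\xi'$ nearest to $\xi+c(u'-u)$ modulo one. Then $\gamma'\in\Gamma$ and $\kappa_{s',u'}/\kappa_{s,u}=1+O(h)$.

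Let $p$ be the phase of $g_\gamma$. By the mean value theorem, for a suitable constant $\chi$ of modulus one, we have $\chi g_{\gamma'}-g_\gamma=s^{-1/2}v\,e(p)$ on $T$, where

$$|v(t)|+s|v'(t)|\le Ch\exp\big(-(t-u)^2/(Cs^2)\big).$$

Apply Lemma 1 on consecutive intervals of $\lceil s\rceil$ integers. This gives $|\langle y,\chi g_{\gamma'}-g_\gamma\rangle|\le Ch\|y\|_*$, and the lemma follows. ∎

## APPENDIX C
## FAST OPERATIONS ON ATOMS

*Proof of Lemma 3(a):* Atoms with $s\le N^{2/3}$ are truncated and added directly. For the others we combine Taylor expansion with the FFT, as is usual for nonequispaced Fourier sums [20].

Let $\ell$ be a power of two with $N^{1/3}/2<\ell\le N^{1/3}$, and cover $T$ with $O(N^{2/3})$ columns of length $\ell$. On each column, round the instantaneous frequency of the atom at the center to a multiple $b/\ell$ of $1/\ell$. Since $|c|\ell^2\le1$ and $\ell\le s$, the atom equals $e(bt/\ell)f(\zeta)$ there, with $f$ entire and bounded by $C$ on $|\zeta|\le3/2$.

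Keep $L$ Taylor coefficients of $f$. Accumulate them, multiplied by $\alpha_m$, according to the column, the degree, and $b$ modulo $\ell$. This costs $\tilde O(N^{2/3})$ per atom. Then $L$ FFTs per column evaluate the sum, in $\tilde O(N)$ operations. ∎

*Proof of Lemma 3(b):* We use three published facts about a phase $P$ and an interval of $n$ integers.

- If $P''\ne0$, then $|\sum e(P(t))|\le C(n|P''|^{1/2}+|P''|^{-1/2})$ (van der Corput [21, Th. 2.2]).
- If $\operatorname{dist}(P',\mathbb Z)\ge D>0$ on the convex hull of the interval, then $|\sum e(P(t))|\le C/D$ (Kusmin–Landau [21, Th. 2.1]).
- For integers $K\ge1$, $j\ge0$ and for $0<\eta_0<1/e$, the sum $\sum_{t=0}^K(t/K)^je(P(t))$ can be computed within $C\Lambda^C\eta_0$ in $C\Lambda^C$ operations, where $\Lambda=(j+1)\log(K/\eta_0)$ (Hiary [22, Th. 1.1]).

Put $\eta=\varepsilon_0/(3B)$. For $\gamma'\in\Gamma$, let $s_-=\min(s,s')$ and $s_+=\max(s,s')$. We have

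$$\langle g_\gamma,g_{\gamma'}\rangle=\frac1{\kappa_{s,u}\kappa_{s',u'}}\sum_{t\in T}W(t)e(P(t)),$$

where $P$ is the difference of the phases, so that $|P''|=|c-c'|\le2/s_-$. The function $W=w_{s,u}w_{s',u'}$ is a Gaussian of height $\exp(-(u-u')^2/2(s^2+s'^2))$. Its standard deviation lies in $[s_-/\sqrt2,s_-]$, and its center $t_*$ depends only on the two windows.

Suppose that $|\langle g_\gamma,g_{\gamma'}\rangle|>\eta$. The triangle inequality gives

$$s_+/s_-\le C\eta^{-2},\qquad|u-u'|\le Ls_+.\tag{16}$$

If $c\ne c'$, apply van der Corput's bound and summation by parts on consecutive intervals of $\lceil s_-\rceil$ integers. This gives $\eta\le C(ss'|P''|)^{-1/2}$. So in all cases

$$|c-c'|\le C\eta^{-2}/(ss').\tag{17}$$

Let $D=\operatorname{dist}(P'(t_*),\mathbb Z)$. The terms with $|t-t_*|>Ls_-$ contribute at most $\eta/2$. If $D>2Ls_-|P''|$, then $\operatorname{dist}(P',\mathbb Z)\ge D/2$ on the remaining interval. The Kusmin–Landau bound and summation by parts then give $\eta\le C/(D\sqrt{ss'})$. By (16) and (17), in either case

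$$D\le CL\eta^{-2}/s_+.\tag{18}$$

We list the indices satisfying (16)–(18). For each of the $\tilde O(1)$ allowed scales $s'$, there are $\tilde O(s_+/s')$ values of $u'$ and $\tilde O(\eta^{-2}s'/s)$ values of $c'$. Given these, (18) confines $\xi'$ to an explicit arc containing $\tilde O(\eta^{-2})$ grid points. The list thus has $\tilde O(\eta^{-4}s_+/s)=\tilde O(\eta^{-6})$ members. All other entries of the table are set to zero.

For a listed index, cut $T\cap[t_*-Ls_-,t_*+Ls_-]$ into $O(L)$ intervals of at most $\lceil s_-\rceil$ integers. On such an interval $\{t_1,\dots,t_1+K\}$, the function $W(t_1+K\zeta)$ is bounded by $C$ on the complex disk $|\zeta|\le2$. We may therefore replace it by $L$ Taylor terms and apply Hiary's algorithm, or evaluate the single term if $K=0$. Each entry is obtained with negligible error in $\tilde O(1)$ operations. The total is $\tilde O(B^6)$. ∎
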